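# How Many Histogram Cells Can Have an Asymptotically Normal Posterior under a Smooth Prior?

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a density on $[0,1]$ is grouped into $p$ equal cells, where $p\to\infty$ and $p^2/n\to0$. For suitable priors on histograms, Ghosal (2000) approximated the posterior of the multinomial parameter by the usual normal law centred at the maximum likelihood estimate, assuming $p^6(\log p)/n\to0$. We show that no prior on positive Lipschitz densities allows a smaller exponent. With the total variation error averaged over the prior, some sequence of priors on a fixed Lipschitz ball achieves the approximation if and only if $p^6/n\to0$. If $p=p_n$ grows by unit steps, a single prior can achieve it if and only if $\sum p_n^6/n^2<\infty$. For Hölder smoothness $\alpha$, the condition $p^{4\alpha+2}/n\to0$ is necessary. For $\alpha\ge1$, one Gaussian process prior attains this bound, up to a logarithmic factor, at every positive density of the class. A similar series test holds for an infinite dimensional normal mean.

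*AMS subject classifications:* 62F15, 62G20.

*Key words and phrases:* Bernstein–von Mises theorem, density estimation, increasing dimension, lower bound, multinomial distribution.

## 1. INTRODUCTION

Ghosal [9] proved that posterior distributions in exponential families remain approximately normal when the dimension grows slowly with the sample size. His main example is the multinomial distribution obtained by grouping a sample from a positive Lipschitz density into $p$ cells. There his condition is $p^6(\log p)/n\to0$, and he takes $p$ of order $n^{1/6}/(\log n)^{1/6+\varepsilon}$ with $\varepsilon>0$. Belloni and Chernozhukov [1] weakened the condition to $p^4/n\to0$; see also Boucheron and Gassiat [3]. Katsevich [15] reached $p^3/n\to0$ for the vector of cell probabilities. In [16] she also gave lower bounds, caused by skewness, for the Laplace approximation of Dirichlet and logistic regression posteriors.

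These results place the prior directly on the finite dimensional parameter. In the density problem of [9], the prior is carried by histograms, changes with $n$, and gives probability zero to the class in which the true density is assumed to lie. We ask how large $p$ can be when the prior is carried by that class.

For smooth priors, normal limits are known for fixed functionals (Rivoirard and Rousseau [19], Castillo and Rousseau [6], Rosa [20]) and for the distribution function in a weak sense (Castillo and Nickl [5]). Counterexamples for particular priors appear in [6, 19]. In Gaussian models, Freedman [8], Johnstone [13], Leahu [17] and Bontemps [2] studied when a prior disturbs the normal approximation in high or infinite dimension. We know of no earlier bound on the number of cells that holds for all priors on a smoothness class.

We find that for priors on Lipschitz densities the exponent 6 is exactly right. For a prior not depending on $n$, even the logarithm is needed: in the prior-averaged sense, the choice of $p$ made in [9] is feasible for every $\varepsilon>0$ and infeasible for $\varepsilon=0$. The agreement appears to be a coincidence. The exponent in [9] comes from moment bounds, whereas ours comes from the observations close to the cell boundaries. If the density is known to be smooth, an imbalance across a boundary at scale $n^{-1/3}$ is partly recognizable as noise, and it reveals a little of the error of the histogram. The same effect makes the empirical distribution function deficient to second order (Reiss [18], Golubev and Levit [11]). Accumulated over $p$ boundaries, it becomes a first order effect when $p^2$ reaches $n^{1/3}$. The series test arises because a single prior must supply roughness near every fraction $j/p$.

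The lower bounds concern densities that are typical for the prior, and the normal law used in [9]. They do not exclude normal laws with other centres. The upper bounds combine two known devices: the logarithmic Sobolev inequality, used for Laplace approximations in [14, 15], and perturbation along approximate least favourable directions, as in [4, 6, 19].

Section 2 contains the lower bounds and their converses. In Section 3 we apply them to some familiar priors and construct a Gaussian process prior that is nearly optimal at every density. Section 4 treats the normal mean problem of [9]. The lemmas are proved in the appendix.

## 2. MAIN RESULTS

Let $y_1,\dots,y_n$ be independent with density $f$ on $[0,1]$. In Sections 2 and 3 we always assume
$$p=p_n\to\infty,\qquad p^2/n\to0. \tag{2.1}$$
Put $t_j=j/p$ and $\Delta_j=(t_{j-1},t_j]$. Let $\pi_j=\int_{\Delta_j}f$, let $N_j$ be the number of observations in $\Delta_j$, and let $\hat\pi_j=N_j/n$. We write $P_fg=\int gf$, $\mathbb P_ng=n^{-1}\sum g(y_i)$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P_f)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $c,C$ may change from line to line.

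As natural parameter of the multinomial distribution we take
$$\theta_j=\log(\pi_{j+1}/\pi_j),\qquad j=1,\dots,p-1,$$
with sufficient statistics $e_j(y)=1\{y>t_j\}$. This is an invertible linear function of the log odds used in [9], so total variation distances are unaffected.

If all $N_j>0$, the MLE is $\hat\theta_j=\log(N_{j+1}/N_j)$, and the estimated information $\hat{\mathbf F}$ is the empirical covariance matrix of $\mathbf e=(e_j)$. The approximation in [9, Theorem 2.4] is
$$Q_n=N(\hat{\boldsymbol\theta},\boldsymbol\Sigma_n),\qquad \boldsymbol\Sigma_n=(n\hat{\mathbf F})^{-1}.$$
With $v_0=v_p=0$, one has
$$\mathbf v^T\boldsymbol\Sigma_n\mathbf v=\sum_{i=1}^p\frac{(v_{i-1}-v_i)^2}{N_i},\qquad \|\boldsymbol\Sigma_n\|\le\frac4{\min_iN_i}. \tag{2.2}$$

For a prior $\Pi$ on densities, let $D_n\in[0,1]$ be the total variation distance $d_{TV}$ between $Q_n$ and the posterior law of $\boldsymbol\theta$ given $y_1,\dots,y_n$. We set $D_n=1$ if a cell is empty, and give $\boldsymbol\theta$ a value outside $\mathbb R^{p-1}$ if some $\pi_j=0$. Define
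$$R_n(\Pi)=\int E_fD_n\,d\Pi(f).$$

For $\alpha>0$, let $m$ be the largest integer smaller than $\alpha$. Let $\mathcal F_\alpha(M)$ be the set of densities with $1/M\le f\le M$ and $|f^{(m)}(x)-f^{(m)}(y)|\le M|x-y|^{\alpha-m}$. Put $\mathcal F_\alpha=\bigcup_M\mathcal F_\alpha(M)$. Thus $\mathcal F_1$ is the class of positive Lipschitz densities.

**THEOREM 2.1.** *Fix $\alpha>0$ and $M\ge1$, and let $\Pi_n$ be any priors on $\mathcal F_\alpha(M)$.*

(i) *If $p^{4\alpha+2}/n\to\infty$, then $R_n(\Pi_n)\to1$.*

(ii) *If $R_n(\Pi_n)\to0$, then $p^{4\alpha+2}/n\to0$.*

*Conversely, if $p^6/n\to0$, there are priors $\Pi_n$ on $\mathcal F_1(3)$ with $R_n(\Pi_n)=O((p^6/n)^{1/6})$.*

Since $R_n(\Pi_n)\le\sup\{E_fD_n:f\in\mathcal F_\alpha(M)\}$, parts (i) and (ii) also hold for the maximal frequentist error. For a prior that does not depend on $n$, the answer is finer.

**THEOREM 2.2.** *Suppose that $p_{n+1}-p_n\in\{0,1\}$ for all large $n$. The following are equivalent.*

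(a) $\sum_np_n^6/n^2<\infty$.

(b) *There is a prior $\Pi$ on $\mathcal F_1(3)$ with $R_n(\Pi)\to0$.*

(c) *There are a prior $\Pi$ and a measurable set $B\subset\mathcal F_1$ such that $\Pi(B)>0$ and $\int_BE_fD_n\,d\Pi(f)\to0$.*

In particular, if the series diverges, no prior charging $\mathcal F_1$ has $D_n\to0$ in probability at every $f\in\mathcal F_1$.

The proofs use five lemmas. The first three give the lower bounds.

**LEMMA 2.1.** *Let $\mathsf P_n,\mathsf Q_n$ be probability measures on a common space, $S_n$ a statistic, and $\mu_n,\sigma_n>0$. Suppose that $ES_n=0$ and $ES_n^2=O(\sigma_n^2)$ under $\mathsf Q_n$. Suppose that under $\mathsf P_n$, possibly on an enlarged space, $S_n=S_n'+o_P(\sigma_n)$, where*
$$ES_n'=\mu_n(1+o(1)),\qquad \operatorname{Var}S_n'=O(\sigma_n^2)+o(\mu_n^2).$$
*If $\mu_n/\sigma_n\to\infty$, then $d_{TV}(\mathsf P_n,\mathsf Q_n)\to1$. If $d_{TV}(\mathsf P_n,\mathsf Q_n)\to0$, then $\mu_n/\sigma_n\to0$.*

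Fix a smooth odd function $K$ supported in $[-1,1]$, with $\int_0^1K=1/2$ and $\int x^iK(x)\,dx=0$ for $0\le i\le\lceil\alpha\rceil$. Such a function exists because $1,x,x^3,\dots$ are linearly independent on $(0,1)$. Write $u_{t,h}(x)=K((x-t)/h)$.

**LEMMA 2.2.** *Let $\Pi_n$ be priors on $\mathcal F_\alpha(M)$. Let $0<h\le1/(2p)$ and $\emptyset\ne J\subset\{1,\dots,p-1\}$ depend on $n$, and put*
$$b^2=\frac1{|J|}\sum_{j\in J}\int(P_fu_{t_j,h})^2\,d\Pi_n(f),\qquad \lambda_n=\frac{|J|^2h}{1+nb^2/h}.$$
*Along any subsequence, $\lambda_n\to\infty$ implies $R_n(\Pi_n)\to1$, and $R_n(\Pi_n)\to0$ implies $\lambda_n\to0$.*

**LEMMA 2.3.** *Let $\mathcal T_k$ be the set of reduced fractions in $(0,1)$ with denominator in $[2^k,2^{k+1})$, and let $h_k=2^{-2k-3}$. For every Lipschitz $f$,*
$$\sum_{k\ge1}\sum_{t\in\mathcal T_k}h_k^{-3}(P_fu_{t,h_k})^2\le C\int(f')^2.$$

For the upper bounds we use Pinsker's inequality and the logarithmic Sobolev inequality of Gross [12]. If $\rho$ is a continuous density that is locally Lipschitz where it is positive, they give
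$$d_{TV}^2(\rho,N(\mathbf m,\boldsymbol\Sigma))\le\frac14\int\big\|\boldsymbol\Sigma^{1/2}\{\nabla\log\rho(\boldsymbol\theta)+\boldsymbol\Sigma^{-1}(\boldsymbol\theta-\mathbf m)\}\big\|^2\rho(\boldsymbol\theta)\,d\boldsymbol\theta. \tag{2.3}$$
(If $\rho$ has zeros, apply Gross's inequality to $(\sqrt{\rho/\phi}-\eta)_+$, where $\phi$ is the normal density, and let $\eta\downarrow0$.)

Let $U\subset\mathbb R^{p-1}$ be open, bounded and convex. Consider densities $f_{\mathbf s}\propto e^{w_{\mathbf s}}$, where $\mathbf s\mapsto w_{\mathbf s}$ is a bounded $C^2$ map from $U$ into $C[0,1]$. Write
$$\partial w_{\mathbf s}/\partial s_j=e_j-r_j+\text{constant},$$
where $r_j$ may depend on $\mathbf s$. Let $\bar r_j$ be the function equal to $E_f(r_j\mid\Delta_i)$ on $\Delta_i$, with $f=f_{\mathbf s}$. The Jacobian $\mathbf A=\partial\boldsymbol\theta/\partial\mathbf s$ has entries
$$A_{ij}=1\{i=j\}-E_f(r_j\mid\Delta_{i+1})+E_f(r_j\mid\Delta_i). \tag{2.4}$$

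**LEMMA 2.4.** *Suppose that all $N_i>0$ and that $\|\mathbf A-\mathbf I\|\le1/2$ on $U$. Let $q>0$ be a $C^1$ function on $U$ tending to zero at the boundary. Let $\nu$ have density proportional to $q(\mathbf s)\prod_if_{\mathbf s}(y_i)$. Then*
$$d_{TV}^2(\nu\circ\boldsymbol\theta^{-1},Q_n)\le E_\nu\Big(\Lambda+\frac{8\|\mathbf T\|^2}{\min_iN_i}\Big),$$
*where, with $\tau_i=\log(\pi_i/\hat\pi_i)$,*
$$\Lambda=\sum_iN_i(e^{\tau_i}-1-\tau_i)^2,\qquad \mathbf T=\nabla_{\mathbf s}\log\frac q{\det\mathbf A}-n(\mathbb P_n-P_f)(\mathbf r-\bar{\mathbf r}).$$

If $1/h$ is an integer, put $Z_h=\sum_I\xi_I1_I$, where $I$ runs over the partition of $[0,1]$ into intervals of length $h$ and the $\xi_I$ are independent standard normal variables. For a measurable function $G$, define
$$f_G(x)\propto\exp\Big(\int_0^x\tanh G(t)\,dt\Big). \tag{2.5}$$
Then $f_G\in\mathcal F_1(3)$, even if $G$ is unbounded.

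**LEMMA 2.5.** *Let $G=G_0+aZ_h$, where $a>0$ and $G_0$ is a measurable centred Gaussian process independent of $Z_h$. All of these may depend on $n$. Assume that $\sup_x\operatorname{Var}G(x)$ is bounded in $n$, that $na^2h^3\ge1$, and that $p^2h\to0$. Then the law $\Pi_n$ of $f_G$ satisfies $R_n(\Pi_n)=O(p\sqrt h)$.*

*Proof of Theorem 2.1.* In Lemma 2.2 take $J=\{1,\dots,p-1\}$ and $h=\min\{n^{-1/(2\alpha+1)},1/(2p)\}$. Taylor's formula and the vanishing moments of $K$ give $b\le Ch^{\alpha+1}$. Hence $nb^2/h\le C$, and
$$\lambda_n\ge c\min\{p^2n^{-1/(2\alpha+1)},\,p\}.$$
This proves (i) and (ii). For the converse, apply Lemma 2.5 with $G_0=0$, $a=1$ and $h=1/\lfloor n^{1/3}\rfloor$. ∎

Two observations will be used repeatedly. First, fix a prior $\Pi$ and a set $B$ with $\Pi(B)>0$, and put $\Pi_B=\Pi(\cdot\mid B)$. The posteriors under $\Pi$ and $\Pi_B$ are at distance $\Pi(B^c\mid y_1,\dots,y_n)$. By Doob's theorem this tends to $1_{B^c}(f)$ almost surely under the joint law of $f$ and the data. Therefore
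$$\int_BE_fD_n\,d\Pi(f)=\Pi(B)R_n(\Pi_B)+o(1). \tag{2.6}$$

Second, let $p_n\to\infty$ be eventually nondecreasing, and put $n_k=\min\{n:p_n\ge2^k\}$. For $\gamma>0$ we have $p_n^\gamma\asymp\sum_{k\ge0}2^{k\gamma}1\{p_n\ge2^k\}$. Summing over $n$ gives
$$\sum_np_n^\gamma/n^2<\infty\iff\sum_k2^{k\gamma}/n_k<\infty. \tag{2.7}$$

*Proof of Theorem 2.2.* Assume (a). By (2.7) there are positive integers $\omega_k\to\infty$ with $\sum_k\omega_k^32^{6k}/n_k<\infty$. Put
$$h(k)=\frac1{\omega_k4^k},\qquad a_k^2=\frac1{n_kh(k)^3},\qquad G=\sum_ka_kZ_{h(k)},$$
with independent summands. Then $\operatorname{Var}G(x)=\sum a_k^2<\infty$. Let $\Pi$ be the law of $f_G$. If $2^k\le p_n<2^{k+1}$, then $n\ge n_k$, so $na_k^2h(k)^3\ge1$ and $p_n^2h(k)\le4/\omega_k$. Lemma 2.5, with $G_0$ the sum of the other levels, gives (b). Clearly (b) implies (c).

Assume (c). Intersect $B$ with $\mathcal F_1(M)$ for a large $M$ and use (2.6). We may thus suppose that $\Pi$ is carried by $\mathcal F_1(M)$ and that $R_n(\Pi)\to0$.

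Call an integer $p$ *good* if Euler's function satisfies $\varphi(p)\ge p/2$. Since $\sum_{p\le x}\varphi(p)/p\sim x/\zeta(2)$ and $1/\zeta(2)>0.6$, at least a fifth of the integers in $[2^k,2^{k+1})$ are good when $k$ is large.

For such a $p$, let $n(p)\le n_{k+1}$ be the first $n$ with $p_n=p$. Apply Lemma 2.2 along the sample sizes $n(p)$, with $h=h_k$ from Lemma 2.3 and $J=\{j:\gcd(j,p)=1\}$. Here $|J|^2h\ge1/32$, so $\lambda_n\to0$ forces $n(p)b^2/h_k\to\infty$. For all large good $p$ it follows that
$$\sum_{j\in J}h_k^{-3}\int(P_fu_{j/p,h_k})^2\,d\Pi(f)\ge\frac{\varphi(p)}{h_k^2\,n(p)}\ge\frac{2^{5k}}{n_{k+1}}.$$
Different values of $p$ contribute different reduced fractions. By Lemma 2.3, the sum of the left sides over all good $p$ is at most $CM^2$. Thus $\sum_k2^{6k}/n_{k+1}<\infty$, and (a) follows from (2.7). ∎

*Remark 2.1.* The failure in Theorem 2.1(i) is visible on very simple sets. The proof of Lemma 2.2 produces a data-dependent half-space whose posterior probability tends to one and whose $Q_n$-probability tends to zero, on average over the prior.

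## 3. APPLICATION TO SMOOTH PRIORS IN DENSITY ESTIMATION

Take $p_n=\lceil n^{1/6}/(\log n)^{1/6+\varepsilon}\rceil$, as in [9], but allow any real $\varepsilon$. The terms of the series in Theorem 2.2 are of order $1/\{n(\log n)^{1+6\varepsilon}\}$. Hence (b) and (c) hold exactly when $\varepsilon>0$. They fail for $p_n=\lceil\{n/(\log n\log\log n)\}^{1/6}\rceil$, although this sequence satisfies $p^6(\log p)/n\to0$.

Applying (2.6) to subsets of $\mathcal F_\alpha(M)$ and letting $M\to\infty$, we obtain the following from Theorem 2.1.

**COROLLARY 3.1.** *Let $\Pi$ be a fixed prior. If $E_fD_n\to0$ for all $f$ in a subset of $\mathcal F_\alpha$ of positive prior probability, then $p^{4\alpha+2}/n\to0$. If $\Pi(\mathcal F_\alpha)=1$ and $p^{4\alpha+2}/n\to\infty$, then $R_n(\Pi)\to1$.*

For a prior on positive, infinitely differentiable densities, it follows that $R_n(\Pi)\to1$ whenever (2.1) holds and $p\ge n^\delta$ for some $\delta>0$. Examples are logistic Gaussian processes with squared exponential covariance, and Dirichlet location mixtures of normals restricted to $[0,1]$ and renormalized.

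The converses in Section 2 are averages over the prior. We now show that, at the cost of a power of $\log n$, one prior works at every density.

Fix $\alpha\ge1$. Take the orthonormal wavelet basis on $[0,1]$ of [7], with more than $\alpha$ continuous derivatives and vanishing moments. Regard an orthonormal basis of the mean-zero part of the coarsest scaling space as one further level. We obtain functions $\psi_{lk}$, $l\ge l_0\ge1$, with the following standard properties.

- Together with the constant function they form an orthonormal basis, with $O(2^l)$ functions at level $l$.
- Each $\psi_{lk}$ is bounded by $C2^{l/2}$ and supported in an interval of length $C2^{-l}$. At each level these intervals have bounded overlap.
- Each $\psi_{lk}$ has Hölder norm of order $\alpha$ at most $C2^{l(\alpha+1/2)}$. The coefficients of an $\alpha$-Hölder function are $O(2^{-l(\alpha+1/2)})$.
- The projections onto the levels up to $l$ are uniformly bounded on $L_\infty$.

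With independent standard normal coefficients, put
$$W=\xi_0+\sum_{l,k}\gamma_l\xi_{lk}\psi_{lk},\qquad\gamma_l=l^{-2}2^{-l(\alpha+1/2)}.$$
Let $\Pi$ be the law of $f=e^W/\int e^W$. Since $\max_k|\xi_{lk}|=O(\sqrt l)$ almost surely, $\Pi(\mathcal F_\alpha)=1$.

**THEOREM 3.1.** *Let $\alpha\ge1$ and $p^{4\alpha+2}(\log n)^{8\alpha+8}/n\to0$. For this prior, $E_{f_0}D_n\to0$ at every $f_0\in\mathcal F_\alpha$.*

*Proof.* Constants may depend on $f_0$, and we write $P_0=P_{f_0}$. Put
$$h=\{(\log n)^4/n\}^{1/(2\alpha+1)},\qquad\varepsilon_n=h^\alpha\le h.$$
Then $nh\varepsilon_n^2=(\log n)^4$, and the hypothesis says that $p^2h(\log n)^4\to0$.

*Step 1: concentration.* Let $\|\cdot\|_{\mathbb H}$ be the reproducing kernel norm of $W$. Truncating the expansion of $\log f_0$ at $2^l\le1/h$ gives uniform error $O(\varepsilon_n)$ and squared $\mathbb H$-norm $O((\log n)^4/h)$.

Moreover, $\|W\|_\infty=O(\varepsilon_n)$ if $|\xi_0|$ and the $|\xi_{lk}|$ at these levels are at most $\varepsilon_n$, and $|\xi_{lk}|\le l$ at the other levels. This event has probability at least $e^{-C(\log n)/h}$. Hence, for $\eta$ a large multiple of $\varepsilon_n$,
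$$\inf\{\|g\|_{\mathbb H}^2:\|g-\log f_0\|_\infty<\eta\}-\log\Pr(\|W\|_\infty<\eta)\le n\eta^2.$$

By [21, Theorem 3.1], this inequality implies posterior contraction in Hellinger distance $H$ at rate $O(\varepsilon_n)$. By [21, Theorem 2.1 and Lemma 3.1] and [10, Lemma 1], it also implies that events of prior probability $e^{-a_n}$, with $a_n/(n\varepsilon_n^2)\to\infty$, have posterior probability $o_P(1)$. By Fernique's theorem, the Lipschitz constant of $W$ exceeds $n^{1/4}$ with prior probability $O(e^{-c\sqrt n})$. This event is therefore negligible under the posterior.

Put $u=\log(f/f_0)$. Outside that event, $\|u\|_\infty>1$ would give $|u|\ge1/2$ on an interval of length $cn^{-1/4}$, and hence $H^2(f,f_0)\ge cn^{-1/4}\gg\varepsilon_n^2$. When $\|u\|_\infty\le1$, the Kullback–Leibler divergence
$$\kappa=\int f_0\log(f_0/f)=\int f_0(e^u-1-u)$$
is at most $CH^2$. So, for some $C_0$, the posterior probability of $\kappa\le C_0\varepsilon_n^2$ tends to one.

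Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,C_0]$ and positive exactly on $[0,2C_0)$. Multiply the posterior by $\chi^2(\kappa/\varepsilon_n^2)$ and renormalize. The resulting measure $\nu$ is within $o_P(1)$ of the posterior. It is carried by $\mathcal K=\{\kappa<2C_0\varepsilon_n^2\}$, which is convex as a set of functions $W$.

On $\mathcal K$ we have
$$\int|f-f_0|\le C\varepsilon_n,\qquad\int|u|\le C\varepsilon_n,\qquad\pi_i\asymp1/p,\qquad\|\boldsymbol\pi-\boldsymbol\pi_0\|^2\le C\varepsilon_n^2/p. \tag{3.1}$$
The first bound is Pinsker's inequality. The second follows from $f_0u=(f-f_0)-f_0(e^u-1-u)$. The third uses $p\varepsilon_n\to0$, and the fourth uses $\sum_i(\sqrt{\pi_i}-\sqrt{\pi_{0i}})^2\le\kappa$.

We may also assume $\|\hat{\boldsymbol\pi}-\boldsymbol\pi_0\|^2\le\varepsilon_n^2/p$, since this fails with probability at most $p/(n\varepsilon_n^2)\to0$. Then $N_i\asymp n/p$, and $\sum\tau_i^2\le Cp\varepsilon_n^2$ on $\mathcal K$. Consequently
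$$\Lambda\le Cnp\varepsilon_n^4\le Cph(\log n)^4. \tag{3.2}$$

*Step 2: directions.* Let $e_{jl}$ be the level $l$ component of $e_j$. It has a bounded number of nonzero coefficients, each $O(2^{-l/2})$. Thus it is bounded and supported within $C2^{-l}$ of $t_j$. Put
$$c_j=f_0(t_j),\qquad m_{jl}=\frac1{1+nc_j\gamma_l^2},\qquad g_j=\sum_l(1-m_{jl})e_{jl},$$
and
$$r_j=e_j-\int e_j-g_j=\sum_lm_{jl}e_{jl}.$$
We have $m_{jl}\le C(2^lh)^{2\alpha+1}$ for all $l$, and $1-m_{jl}\le C(2^lh)^{-(2\alpha+1)}$ when $2^lh>1$. It follows that
$$\int r_j=0,\qquad|r_j(x)|\le C\Big(1+\frac{|x-t_j|}h\Big)^{-3},\qquad\Big|\int r_j\log f_0\Big|\le Ch\varepsilon_n. \tag{3.3}$$

Indeed, $g_j$ differs by a bounded function from the projection of $e_j$ onto the levels $2^l\le1/h$, so $g_j$ and $r_j$ are uniformly bounded. If $|x-t_j|\ge h$, only levels with $2^l\le C/|x-t_j|$ contribute to $r_j(x)$, which gives the decay. The last integral is at most $C\sum_lm_{jl}2^{-l(\alpha+1)}\le Ch^{\alpha+1}$.

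*Step 3: the Jacobian.* Consider perturbations of $W$ in the directions $g_j$, and put $B_{ij}=E_f(|r_j|\mid\Delta_i)$. By (3.3),
$$\sum_j|r_j|\le C,\qquad\int|r_j|\le Ch,\qquad\int_{\Delta_i}\sum_j|r_j|\le Ch.$$
By (3.1), all row and column sums of $\mathbf B$ are therefore $O(ph)$ on $\mathcal K$. Hence $\|\mathbf B\|\le Cph$ and, by (2.4), $\|\mathbf A-\mathbf I\|\le Cph\to0$. In particular, the $g_j$ are linearly independent.

The derivative of $E_f(r_j\mid\Delta_i)$ in the direction $g_k$ is $-\operatorname{Cov}_f(r_j,r_k\mid\Delta_i)$, which is $O(B_{ij})$. Thus each such derivative of $\log\det\mathbf A$ is $O(\sum_{i,j}B_{ij})=O(1)$.

Put $L_j=nc_j\int Wr_j$. The choice of $m_{jl}$ gives $\operatorname{Cov}(W(x),L_j)=g_j(x)$. Let $\boldsymbol\Gamma$ be the covariance matrix of $\mathbf L$, which is therefore nonsingular, and put $\mathbf s=\boldsymbol\Gamma^{-1}\mathbf L$. Under the prior, $W^\perp=W-\sum s_jg_j$ is independent of $\mathbf s$, and the log density of $\mathbf s$ has gradient $-\mathbf L$.

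We apply Lemma 2.4 conditionally on $W^\perp$. Take $U=\{\mathbf s:W\in\mathcal K\}$, and let $q$ be the prior density of $\mathbf s$ times $\chi^2(\kappa/\varepsilon_n^2)$. The set $U$ is bounded, because $\mathbf s\mapsto\boldsymbol\theta$ is bi-Lipschitz on it and $\boldsymbol\theta$ is bounded on $\mathcal K$.

*Step 4: the score.* The $j$th component of $\mathbf T$ is
$$\begin{aligned}T_j={}&-n(\mathbb P_n-P_0)r_j+n\int r_j(f-f_0-c_jW)+n(\mathbb P_n-P_f)\bar r_j\\&+\frac{2\chi'}{\chi}\,\frac{(P_f-P_0)g_j}{\varepsilon_n^2}+O(1).\end{aligned}\tag{3.4}$$
The squares of the first terms sum to $O_P(nph)$.

For the second terms, note that $W-u-\log f_0$ is constant and $\int r_j=0$. Hence
$$\int r_j(f-f_0-c_jW)=\int r_jf_0(e^u-1-u)+\int r_j(f_0-c_j)u-c_j\int r_j\log f_0.$$
Since $f_0$ is Lipschitz, $|r_j(f_0-c_j)|\le Ch$. By (3.1), (3.3) and $\varepsilon_n\le h$, each of the three integrals is $O(h\varepsilon_n)$.

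The squares of the third terms in (3.4) sum to at most
$$n^2\|\mathbf B\|^2\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|^2\le Cpn^2h^2\varepsilon_n^2.$$
For the fourth terms, $|(P_f-P_0)g_j|\le C\varepsilon_n$, and $E_\nu(\chi'/\chi)^2=O_P(1)$ because $\nu$ carries the weight $\chi^2$. Altogether,
$$\frac pnE_\nu\|\mathbf T\|^2=O_P\Big(p^2h+p^2nh^2\varepsilon_n^2+\frac{p^2}{n\varepsilon_n^2}\Big)=O_P\big(p^2h(\log n)^4\big).$$
Lemma 2.4, (3.2) and convexity of $d_{TV}$ complete the proof. ∎

*Remark 3.1.* For every $\alpha\ge1$, Corollary 3.1 and Theorem 3.1 identify $n^{1/(4\alpha+2)}$, up to logarithms, as the largest number of cells for which a prior on $\mathcal F_\alpha$ can give the approximation throughout $\mathcal F_\alpha$. We do not determine the best power of the logarithm in this pointwise formulation.

## 4. APPLICATION TO AN INFINITE DIMENSIONAL NORMAL MEAN

In the last example of [9], the sample mean is $\bar x_j=\theta_j+z_j/\sqrt n$, $j\ge1$, with independent standard normal $z_j$. The true parameter lies in $\Theta_q=\{\boldsymbol\theta:\sum j^{2q}\theta_j^2<\infty\}$. In this section $D_n$ is the total variation distance between the posterior of $(\theta_1,\dots,\theta_p)$ and $N((\bar x_1,\dots,\bar x_p),\mathbf I/n)$.

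**THEOREM 4.1.** *Let $q\ge0$, and let $p_n\to\infty$ be nondecreasing. If*
$$\sum_np_n^{2q+2}/n^2<\infty, \tag{4.1}$$
*there is a prior on $\Theta_q$ for which $D_n\to0$ uniformly in the data. Conversely, (4.1) holds whenever some prior $\Pi$ satisfies $\int_BE_{\boldsymbol\theta}D_n\,d\Pi\to0$ for a set $B\subset\Theta_q$ with $\Pi(B)>0$.*

*Proof.* Put $\delta_k=2^{k(2q+2)}/n_k$. Under (4.1), use (2.7) to choose positive $\omega_k\to\infty$ with $\sum\omega_k\delta_k<\infty$. The numbers $\eta_l=\sum_{k\ge l}2^{l-k}\omega_k\delta_k$ are then summable.

Let the $\theta_j$ be independent, with density proportional to $e^{-\beta_l|\theta_j|}$ for $2^l\le j<2^{l+1}$, where $\beta_l^2=2^{l(2q+1)}/\eta_l$. Then $E\sum j^{2q}\theta_j^2\le C\sum\eta_l<\infty$. If $2^k\le p_n<2^{k+1}$, inequality (2.3) and the bound $\eta_l\ge2^{l-k}\omega_k\delta_k$ for $l\le k$ give
$$D_n^2\le\frac1{4n}\sum_{l\le k}2^l\beta_l^2\le\frac1{2\omega_k}\to0.$$

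For the converse, the argument for (2.6) lets us assume that $\Pi$ is carried by an ellipsoid $\sum j^{2q}\theta_j^2\le M$ and that $\int E_{\boldsymbol\theta}D_n\,d\Pi\to0$. At $n=n_k$, put $d=2^{k-1}$ and
$$b_k^2=\int\sum_{d<j\le2d}\theta_j^2\,d\Pi,\qquad S=\sqrt n\sum_{d<j\le2d}\bar x_j(\bar x_j-\theta_j).$$
Under the joint law of parameter and data, $S$ has mean $d/\sqrt n$ and variance $b_k^2+2d/n$. If the parameter is instead drawn from the normal approximation given the data, $S$ has mean zero and variance $b_k^2+d/n$.

The distance between these two joint laws tends to zero, so Lemma 2.1 gives $d^2/(n_kb_k^2+d)\to0$. Hence $b_k^2\ge d^2/n_k$ for large $k$. Since $\sum_k4^{kq}b_k^2<\infty$, (2.7) yields (4.1). ∎

For $q>1$, the priors of [9], which depend on $n$, give the normal approximation for $p\asymp n^{1/(2q+1)}$ coordinates. By Theorem 4.1, no single prior charging $\Theta_q$ can do so throughout $\Theta_q$. The question whether a prior charges the assumed Sobolev space was studied by Zhao [22] in connection with rates of estimation. For $q=1$ the exponent in (4.1) is 4, compared with 6 for histogram cells, whose sharp boundaries expose the prior at a much finer scale.

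## APPENDIX: PROOFS OF THE LEMMAS

*Proof of Lemma 2.1.* The first assertion follows from Chebyshev's inequality applied to the event $S_n\ge\mu_n/2$.

Suppose that the second fails. By the first, we may pass to a subsequence along which $\mu_n/\sigma_n\to\lambda\in(0,\infty)$. Truncate $S_n/\sigma_n$ at $\pm t$. The second moment bounds show that the truncated variable has mean $\lambda+O(1/t)+o(1)$ under $\mathsf P_n$, and mean $O(1/t)$ under $\mathsf Q_n$. These means differ by at most $2t\,d_{TV}(\mathsf P_n,\mathsf Q_n)\to0$. For large $t$ this is a contradiction. ∎

*Proof of Lemma 2.2.* Put $\delta_i=\hat\pi_i/\pi_i-1$. The fourth moment of the binomial distribution gives, uniformly over $\mathcal F_\alpha(M)$,
$$E_f\delta_i^4\le Cp^2/n^2,\qquad\Pr\nolimits_f\big(\max_i|\delta_i|>1/2\big)\le Cp^3/n^2. \tag{A.1}$$
The event $\Omega_n=\{\min_iN_i\ge n/(2Mp)\}$ depends only on the data and contains $\{\max_i|\delta_i|\le1/2\}$.

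Let $\mathsf P$ be the joint law of $\boldsymbol\theta$ and the data when $f\sim\Pi_n$. Let $\mathsf Q$ have the same marginal for the data, with $\boldsymbol\theta$ drawn from $Q_n$ (arbitrarily if a cell is empty). Then $d_{TV}(\mathsf P,\mathsf Q)\le R_n(\Pi_n)$. Write $u_j=u_{t_j,h}$ and $V_j=\mathbb P_nu_j$ for $j\in J$, and define
$$S=1_{\Omega_n}\frac{\sqrt n}p\sum_{j\in J}V_j(\hat\theta_j-\theta_j),\qquad\mu=\frac{|J|h}{\sqrt n},\qquad\sigma^2=b^2+\frac hn.$$
Then $\mu^2/\sigma^2=\lambda_n$ and $E\|\mathbf V\|^2\le Cp\sigma^2$. We check the hypotheses of Lemma 2.1.

Under $\mathsf Q$ we have $ES=0$, and (2.2) gives $ES^2\le CE\|\mathbf V\|^2/p\le C\sigma^2$.

Under $\mathsf P$ we have $\hat\theta_j-\theta_j=\log(1+\delta_{j+1})-\log(1+\delta_j)$. Put
$$g_j=\frac{1_{\Delta_{j+1}}}{p\pi_{j+1}}-\frac{1_{\Delta_j}}{p\pi_j},\qquad S'=\sum_{j\in J}V_j\,\mathbb G_ng_j.$$
When $\max_i|\delta_i|\le1/2$,
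$$|S-S'|\le\frac{2\sqrt n}p\|\mathbf V\|\Big(\sum_i\delta_i^4\Big)^{1/2}.$$
By (A.1) and (2.1), $S-S'=O_P(\sigma p/\sqrt n)=o_P(\sigma)$. Now decompose
$$S'=\mathbb G_n\Big(\sum_{j\in J}(P_fu_j)g_j\Big)+\frac1{\sqrt n}\sum_{j\in J}\mathbb G_nu_j\,\mathbb G_ng_j. \tag{A.2}$$

The class $\mathcal F_\alpha(M)$ is equicontinuous and bounded below, so $f/(p\pi_i)\to1$ uniformly on the cells $\Delta_i$. Since $K$ is odd and $\int_0^1K=1/2$, we get $P_f(u_jg_j)=h(1+o(1))$. Also $P_fg_j=0$. Hence
$$E(S'\mid f)=\mu(1+o(1))\quad\text{uniformly in }f. \tag{A.3}$$

For the variance, put $\mathbf U_i=(u_j(y_i)-P_fu_j)_{j\in J}$ and $\mathbf X_i=(g_j(y_i))_{j\in J}$. At most two of the $g_j$ are nonzero at any point. Therefore
$$\|\mathbf X_i\|\le C,\qquad\|E_f\mathbf X_i\mathbf X_i^T\|\le C/p,\qquad E_f\|\mathbf U_i\|^2\le Cph.$$
The first term of (A.2) has conditional variance at most $(C/p)\sum_{j\in J}(P_fu_j)^2$, whose prior mean is at most $Cb^2$.

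The sum in the second term equals $n^{-1}\sum_{i,k}\mathbf U_i^T\mathbf X_k$. Both vectors are centred, so its conditional variance is at most
$$n^{-1}E_f(\mathbf U_1^T\mathbf X_1)^2+2E_f(\mathbf U_1^T\mathbf X_2)^2\le Cph/n+Ch\le Ch.$$
Thus $E\operatorname{Var}(S'\mid f)\le C\sigma^2$. With (A.3), this gives $\operatorname{Var}S'=O(\sigma^2)+o(\mu^2)$, and Lemma 2.1 applies. ∎

*Proof of Lemma 2.3.* Put $K_1(x)=\int_{-1}^xK$. Since $\int K=\int xK=0$, the function $K_1$ is supported in $[-1,1]$ and has integral zero. Let $v_{kt}(x)=h_k^{-1/2}K_1((x-t)/h_k)$. Integration by parts gives
$$P_fu_{t,h_k}=-h_k^{3/2}\langle f',v_{kt}\rangle.$$
It therefore suffices to show that the Gram matrix of the $v_{kt}$ is bounded on $\ell_2$.

Distinct points of $\mathcal T_k$ are more than $2^{-2k-2}=2h_k$ apart, so the supports at one level are disjoint. For $l\ge k$, the smoothness and zero integral of $K_1$ give
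$$|\langle v_{kt},v_{ls}\rangle|\le C(h_l/h_k)^{3/2}.$$
Each support at level $k$ meets at most $Ch_k/h_l$ supports at level $l$. Each support at level $l$ meets at most two at level $k$. By Schur's test, the $(k,l)$ block of the Gram matrix has norm at most $Ch_l/h_k=C4^{k-l}$. These bounds are summable in $l-k$. ∎

*Proof of Lemma 2.4.* Since $U$ is convex and $\|\mathbf A-\mathbf I\|\le1/2$, the map $\mathbf s\mapsto\boldsymbol\theta$ is a bi-Lipschitz diffeomorphism onto an open set. The density $\rho$ of $\boldsymbol\theta$ is proportional to $q\prod_if_{\mathbf s}(y_i)/\det\mathbf A$, and it extends continuously by zero.

The log likelihood has $\mathbf s$-gradient $n(\mathbb P_n-P_f)(\mathbf e-\mathbf r)$. By (2.4), the function $\mathbf A^T\mathbf e$ differs from $\mathbf e-\bar{\mathbf r}$ by a constant. Hence
$$\nabla_{\boldsymbol\theta}\log\rho+\boldsymbol\Sigma_n^{-1}(\boldsymbol\theta-\hat{\boldsymbol\theta})=(\mathbf A^T)^{-1}\mathbf T+\mathbf v,$$
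where
$$\mathbf v=n(\mathbb P_n-P_f)\mathbf e+n\hat{\mathbf F}(\boldsymbol\theta-\hat{\boldsymbol\theta}).$$

Now $\theta_j-\hat\theta_j=\tau_{j+1}-\tau_j$, and $e_{i-1}-e_i=1_{\Delta_i}$ with $e_0=1$ and $e_p=0$. Put $d_i=e^{\tau_i}-1-\tau_i$. Since $\sum_k\hat\pi_k\tau_k=-\sum_k\hat\pi_kd_k$,
$$v_{i-1}-v_i=N_i\Big(1-e^{\tau_i}+\tau_i-\sum_k\hat\pi_k\tau_k\Big)=-N_i\Big(d_i-\sum_k\hat\pi_kd_k\Big).$$
By (2.2), $\mathbf v^T\boldsymbol\Sigma_n\mathbf v\le\sum_iN_id_i^2=\Lambda$. The lemma follows from (2.2), (2.3) and $\|\mathbf A^{-1}\|\le2$. ∎

*Proof of Lemma 2.5.* For large $n$ we have $h\le1/(2p)$. Let $I_j$ be the interval of the $h$-partition containing $t_j$, and put $\xi_j=\xi_{I_j}$. These intervals are distinct. Condition on $G_0$ and on all the other $\xi_I$, and use the coordinates
$$s_j=\int_{I_j}\tanh G,\qquad s_j'=\frac{ds_j}{d\xi_j}=a\int_{I_j}\operatorname{sech}^2G.$$
The vector $\mathbf s$ ranges over $U=(-h,h)^{p-1}$. Its prior density is $q=\prod_j\phi(\xi_j)/s_j'$, with $\phi$ the standard normal density. Since $|(\operatorname{sech}^2)'|\le2\operatorname{sech}^2$, we have $|d\log s_j'/d\xi_j|\le2a$. In particular, $q$ tends to zero at the boundary of $U$.

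For the exponent $w$ in (2.5),
$$\frac{\partial w(x)}{\partial s_j}=\frac{\int_{I_j\cap[0,x]}\operatorname{sech}^2G}{\int_{I_j}\operatorname{sech}^2G}=e_j(x)-r_j(x).$$
Here $r_j$ vanishes off $I_j$, $|r_j|\le1$ and $|\partial r_j/\partial\xi_j|\le4a$. By (2.4), the matrix $\mathbf A-\mathbf I$ is tridiagonal with entries $O(ph)$. So Lemma 2.4 applies for large $n$.

The variable $\xi_k$ affects $E_f(r_j\mid\Delta_i)$ only if both $I_j$ and $I_k$ meet $\Delta_i$, and the derivative is then $O(a)$. Thus a bounded number of entries of $\mathbf A$ depend on $\xi_k$, and $|\partial\log\det\mathbf A/\partial\xi_k|\le Ca$. Since $a$ is bounded,
$$\Big|\frac\partial{\partial s_j}\log\frac q{\det\mathbf A}\Big|\le\frac{|\xi_j|+C}{s_j'}.$$
Jensen's inequality and the bound on $\operatorname{Var}G$ give
$$E(s_j')^{-4}\le(ah)^{-4}\sup_xE\cosh^8G(x)\le C(ah)^{-4}.$$
Given $f$, the variable $n(\mathbb P_n-P_f)(r_j-\bar r_j)$ has second moment at most $nP_fr_j^2\le Cnh$. Hence, under the joint law of $G$ and the data,
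$$E\|\mathbf T\|^2\le\frac{Cp}{a^2h^2}+Cnph\le Cnph,$$
where the last step uses $na^2h^3\ge1$.

Take $\Omega_n$ and $\delta_i$ as in the proof of Lemma 2.2, with $M=3$. On $\Omega_n$ the ratios $1+\delta_i=e^{-\tau_i}$ are bounded below, so $\Lambda\le Cn\sum_i\pi_i\delta_i^4$. By (A.1), $E(1_{\Omega_n}\Lambda)\le Cp^2/n$.

The posterior is a mixture of the conditional posteriors to which Lemma 2.4 applies. Averaging a posterior expectation over the marginal law of the data gives the expectation under the joint law. By convexity of $d_{TV}$ and the Cauchy–Schwarz inequality,
$$R_n(\Pi_n)\le\Pr(\Omega_n^c)+C\big(p^2/n+p^2h\big)^{1/2}.$$
Since $h\ge cn^{-1/3}$, (A.1) shows that the right side is $O(p\sqrt h)$. ∎
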